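# The price of privacy for contrastive explanations of clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive explanation tells an agent how much the optimal $k$-median or $k$-means cost rises when a center is forced to a location of the agent's choice. We determine, up to logarithmic factors, how accurately these numbers can be released to all $n$ agents within one privacy budget $\epsilon$. For fixed $k\ge2$ and fixed dimension $d$, the optimal additive error is $\tilde\Theta(1/\epsilon)$ when $d\le3$, and $\tilde\Theta\big(\epsilon^{-1}(\epsilon n)^{1/2-3/(2d)}\big)$ when $d\ge4$. The upper bounds hold under pure differential privacy and have no multiplicative error. The lower bound holds under approximate differential privacy, even if every explanation may also be wrong by an arbitrary constant factor. A private clustering needs only logarithmic additive error, so from dimension four onward, explaining a clustering is polynomially more costly than finding it.

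## 1 Introduction

A planner places $k$ facilities using the private locations $X$ of $n$ residents. A resident asks why no facility was placed at $z$. A natural reply is the number
$$\Delta_X(z)=OPT_X(z)-OPT_X,$$
where $OPT_X(z)$ is the best cost achievable with a center at $z$. A large value justifies the decision, and a small value shows that the request was reasonable.

Nguyen, Vetzler, Kraus and Vullikanti [21] introduced the problem of giving such replies under differential privacy (DP). They asked whether every agent can receive an informative reply within a bounded total budget. Their mechanism runs approximation algorithms on one private coreset. It bounds the reported fixed-center cost by about $8\,OPT_X(z)$ for $k$-median and $25\,OPT_X(z)$ for $k$-means, plus an additive term that is polylogarithmic in $n$. These bounds have the same form as those for private clustering, which suggests that explanations cost nothing extra.

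The agent, however, receives the *difference* of two costs. Both costs can be of order $n$ while their difference is zero, so a multiplicative guarantee on each cost says little about the reply. We therefore ask: *how accurately can $\Delta_X$ itself be released?* The answer is governed by the exponent
$$\gamma=\max\Big\{0,\ \frac12-\frac{3}{2d}\Big\}.$$

**Our contributions.**

1. We give an $\epsilon$-DP mechanism that answers all requests with additive error $\tilde O(\epsilon^{-1}(\epsilon n)^\gamma)$ and no multiplicative error (Theorems 1 and 2). For $d\le3$, which includes facility placement on a map, the error is polylogarithmic and the running time is polynomial for fixed $k$.
2. Our main result is a matching lower bound for every $d\ge4$, every $k\ge2$ and both objectives (Theorem 3). It applies to $(\epsilon,\delta)$-DP mechanisms with unlimited running time. The exponent does not improve when the replies may be off by any constant factor, or even by a factor that is almost logarithmic.
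3. As a consequence, we determine the optimal error of purely additive private coresets for $k$-median and $k$-means in every fixed dimension (Corollary 1).

For comparison, the exponential mechanism over a grid finds centers with additive error $O(kd\log(\epsilon n)/\epsilon)$.

## 2 Related Work

Private coresets were introduced by Feldman, Fiat, Kaplan and Nissim [9]. The mechanism of [21] uses the construction of [13], and computational limits are studied in [12]. These coresets preserve costs up to a factor $1\pm\alpha$ and an additive term, which leaves an error of order $\alpha\,OPT_X(z)$ in an explanation.

General tools give purely additive guarantees. Synthetic data in Wasserstein distance gives error $\tilde O(\epsilon^{-1}(\epsilon n)^{1-1/d})$ [4, 14]. The recent pure-DP query release theorems of Fitzsimons [10] and Zou [22] give $\tilde O(\epsilon^{-1}(\epsilon n)^{1/2})$.

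The closest result is due to Ding, He and Zhu [6]. They prove that $\gamma$ is the optimal exponent for releasing sums of ReLU functions $(u\cdot x-s)_+$ with additive error under $(\epsilon,\delta)$-DP, and their algorithm is efficient. The 2-means cost is a quadratic minus a ReLU, so their theorem implies our upper bound, up to logarithms, for 2-means with $\delta>0$. Their lower bound concerns additive error for linear queries. It does not cover differences of optimal values, or multiplicative error. Multiplicative error matters here: for counting queries, allowing a factor $1\pm\alpha$ reduces the additive error to a polylogarithm [11]. Theorem 3 shows that explanations admit no such improvement.

The exponent $\gamma$ first appeared in the approximation of zonoids [5, 18], and Lemma 2 adapts Matoušek's method [18]. Our estimator for $d\le3$ is a hierarchical Laplace mechanism, as in [14]. The one for $d\ge4$ iterates the net mechanism [3] with an inverse sensitivity score [1].

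Our lower bound ends with a reconstruction attack [7] based on geometric discrepancy, in the spirit of [19]. Most of the work goes into building datasets with $n^{1-o(1)}$ almost tied optimal solutions whose gaps can be prescribed. For $k$-means we start from Student's distribution with two degrees of freedom. Related characterizations of it on the line appear in [20].

## 3 Preliminaries

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. We identify a dataset $X\in\mathbb B^n$ with its counting measure, and write $\nu(f)=\int f\,d\nu$ for a signed measure or density $\nu$. The total variation of $\nu$ is $\|\nu\|_1$. Throughout, $0<\epsilon\le1$ and $N=\epsilon n\ge2$. The constants $c,C$, and those hidden by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d$ and $k$. A tilde hides powers of $\log N$.

**Definition 1** (Costs and explanations). Let $p=1$ for $k$-median and $p=2$ for $k$-means. For $S\in\mathbb B^k$, put $f_S(x)=\min_{c\in S}\|x-c\|^p$ and $\mathrm{cost}_X(S)=X(f_S)$. Let $OPT_X$ be the minimum cost, and let $OPT_X(z)$ be the minimum over those $S$ that contain $z$. The explanation for $z\in\mathbb B$ is $\Delta_X(z)=OPT_X(z)-OPT_X$.

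Allowing centers outside $\mathbb B$ changes nothing, since projecting them onto $\mathbb B$ does not increase the cost.

**Definition 2** (Additive coreset). Put $\|\nu\|_*=\sup_{S\in\mathbb B^k}|\nu(f_S)|$. A weighted set $Y$ is an additive $t$-coreset of $X$ if $\|X-Y\|_*\le t$. In that case $|\Delta_X(z)-\Delta_Y(z)|\le2t$ for all $z$.

**Privacy model.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\epsilon\Pr[\mathcal M(X')\in O]+\delta$ for every event $O$ and all $X,X'$ that differ in one entry. It is $\epsilon$-DP if $\delta=0$. We use the standard Laplace and exponential mechanisms, adaptive composition and group privacy [8].

**Definition 3** (Private explanations). An explanation mechanism receives $X$ and requests $z_1,\dots,z_n\in\mathbb B$, and returns $e_1,\dots,e_n$. It is private if, for every fixed list of requests, the whole output is DP as a function of $X$. It is *$(w,t)$-accurate* if on every input, with probability at least $2/3$,
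$$\Delta_X(z_i)-t\ \le\ e_i\ \le\ w\,\Delta_X(z_i)+t\qquad\text{for all }i.$$

A guarantee that loses a factor $w$ on both sides becomes $(w^2,wt)$-accuracy after scaling.

The privacy definition in [21] is stated for one reply at a time and then extended to groups of agents. A single reply can be protected by Laplace noise of scale $O(1/\epsilon)$, but agents who pool their replies can average that noise away. A bound on the total budget must therefore cover the joint release, as the coreset mechanism of [21] does. Our lower bounds use only the fact that the replies given to a coalition are private with respect to the agents outside it.

## 4 The AdditiveExplanation Mechanism

Like the mechanism of [21], ours answers every request from one private coreset. Ours is an additive coreset.

> **Algorithm 1: AdditiveExplanation**
>
> **Input:** $X$, requests $z_1,\dots,z_n$, parameters $k,p,\epsilon$, and a failure probability $\beta\le1/2$.
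>
> 1. Let $G$ be a $1/N$-net of $\mathbb B$ of size $O(N^d)$.
> 2. Compute an estimate $\hat F(S)$ of $\mathrm{cost}_X(S)$ for all $S\in G^k$. Use TreeEstimate if $d\le3$ and HalvingEstimate if $d\ge4$.
> 3. By linear programming, find nonnegative weights $Y$ on $G$, of total $n$, that minimize $\max_{S\in G^k}|\mathrm{cost}_Y(S)-\hat F(S)|$.
> 4. Let $S_\epsilon$ minimize $\mathrm{cost}_Y$ over $G^k$.
> 5. **Return** $Y$, $S_\epsilon$, and $e_i=\min_{S\in G^{k-1}}\mathrm{cost}_Y(S\cup\{z_i\})-\mathrm{cost}_Y(S_\epsilon)$ for each $i$.

The two estimators rest on the following lemmas, which are proved in Appendix A. A hyperplane *crosses* a set if the set has points strictly on both sides of it.

For a finite set or cube $U$, let $x_U$ be its centroid, and let $c\in S$ be a center nearest to $x_U$. Let $\phi_U$ be the first-order Taylor polynomial of $\|x-c\|^p$ at $x_U$, taking $\phi_U=0$ if $x_U=c$. Put $\omega_U=\sup_U|f_S-\phi_U|$.

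**Lemma 1.** *Consider a family of finite sets or cubes $U\subseteq[-1,1]^d$ of diameter at most $h$, such that every hyperplane crosses at most $\kappa$ of them. Then $\sum_U\operatorname{diam}U\lesssim\kappa$, and $\sum_U\omega_U^2\lesssim h^2\kappa$ for every $S\in\mathbb B^k$.*

**Lemma 2.** *Let $d\ge4$, $a>0$, and let $m\ge2$ be an integer. There is a list $\mathcal L(a,m)$ of $e^{O(m\log m)}$ finitely supported signed measures with the following property. Every finitely supported signed measure $\rho$ on $\mathbb B$ with $\|\rho\|_1\le a$ satisfies $\|\rho-v\|_*\le C_0\,a\,m^{\gamma-1}\sqrt{\log m}$ for some $v\in\mathcal L(a,m)$.*

Let $L=\lceil\log_2N\rceil$.

* **TreeEstimate.** Subdivide $[-1,1]^d$ dyadically down to level $L$. For every cube $Q$ of level $l$, release $\sum_{x\in X\cap Q}(1,\,2^l(x-x_Q))$, adding Laplace noise of scale $2(d+1)(L+1)/\epsilon$ to each coordinate. Let $Q'$ be the parent of $Q$, with $\phi_{Q'}=0$ at the root. The quantity
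$$\sum_Q\ \sum_{x\in X\cap Q}(\phi_Q-\phi_{Q'})(x)$$
is a linear function of the exact statistics. Define $\hat F(S)$ by applying that function to the noisy statistics.

* **HalvingEstimate.** For a large constant $C_1$, put
$$a_l=2^{-l}n,\qquad m_l=\Big\lfloor\frac{\epsilon a_l}{C_1L\log(N/\beta)}\Big\rfloor,\qquad t_l=C_0\,a_l\,m_l^{\gamma-1}\sqrt{\log N}.$$
Start with $y=0$. For $l=0,1,\dots$, as long as $m_l\ge2$, give each $v\in\mathcal L(a_l,m_l)$ the score
$$\mathrm{sc}(v)=\inf\{\|\rho\|_1:\ \|X-y-v-\rho\|_*\le t_0+\dots+t_l\},$$
where $\rho$ ranges over finitely supported signed measures on $\mathbb B$. Draw $v$ with probability proportional to $\exp(-\epsilon\,\mathrm{sc}(v)/(4L))$ and add it to $y$. At the end, return $\hat F(S)=y(f_S)$.

**Theorem 1 (Privacy of all explanations).** *Algorithm 1 is $\epsilon$-DP.*

*Proof.* The statistics in TreeEstimate have $\ell_1$-sensitivity at most $2(d+1)(L+1)$. In HalvingEstimate, the replacement of one point can be absorbed into $\rho$, so each score has sensitivity at most 2. Each of the at most $L$ rounds is therefore $(\epsilon/L)$-DP. The remaining steps are post-processing. ∎

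**Running time analysis.** For $d\le3$ the algorithm takes time $n\cdot N^{O(dk)}$. For $d\ge4$ the lists have exponential size, and we claim only an information-theoretic bound.

**Utility analysis.**

**Theorem 2 (Additive accuracy of explanations).** *With probability at least $1-\beta$, the set $Y$ is an additive $t$-coreset of $X$, $\mathrm{cost}_X(S_\epsilon)\le OPT_X+t$, and $|e_i-\Delta_X(z_i)|\le t$ for all $i$, where*
$$t\lesssim\epsilon^{-1}N^{\gamma}\log^{5/2}(N/\beta).$$

*Proof.* We first show that $|\hat F(S)-\mathrm{cost}_X(S)|$ satisfies this bound for all $S\in G^k$.

Let $d\le3$. Without noise, the sum defining $\hat F(S)$ telescopes to the leaves, and it differs from $\mathrm{cost}_X(S)$ by $O(n2^{-L})=O(1/\epsilon)$. The coefficients of the noise at a cube $Q$ are at most $\omega_Q+\omega_{Q'}$, or $O(1)$ at the root. A hyperplane crosses $O(2^{l(d-1)})$ cubes of level $l$. By Lemma 1, the squared coefficients sum to $O(\sum_{l\le L}2^{l(d-3)})=O(L)$. The tail bound for sums of Laplace variables and a union bound over $G^k$ give noise $O(\epsilon^{-1}L^{3/2}\log(N/\beta))$.

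Let $d\ge4$. We maintain the following invariant: before round $l$, some $\rho$ satisfies $\|\rho\|_1\le a_l$ and $\|X-y-\rho\|_*\le\sum_{j<l}t_j$. Initially $\rho=X$ works. Given the invariant, Lemma 2 provides a candidate of score zero. With probability at least $1-\beta/L$, the selected candidate then has score at most
$$4L\epsilon^{-1}\log\big(L\,|\mathcal L(a_l,m_l)|/\beta\big)<a_l/2,$$
by the choice of $C_1$. This restores the invariant. When the loop stops, $a_l\lesssim L\log(N/\beta)/\epsilon$. Finally, since $\gamma>0$,
$$\sum_lt_l\lesssim\sqrt{\log N}\,\Big(\frac{L\log(N/\beta)}{\epsilon}\Big)^{1-\gamma}\sum_la_l^\gamma\lesssim\epsilon^{-1}N^\gamma\log^{5/2}(N/\beta).$$

Moving all data points, or all centers, to $G$ changes any cost by $O(n/N)=O(1/\epsilon)$. The rounded copy of $X$ is feasible in line 3, so $\|X-Y\|_*$ satisfies the same bound. The claims about $S_\epsilon$ and $e_i$ follow by taking minima. ∎

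## 5 A Matching Lower Bound

**Theorem 3 (Multiplicative error does not help).** *Fix $d\ge4$, $k\ge2$ and $p\in\{1,2\}$. There is a constant $C$ such that the following holds whenever $N=\epsilon n\ge C$, $\delta\le1/n$ and $1\le w\le\log N/(\log\log N)^2$. Every $(\epsilon,\delta)$-DP explanation mechanism that is $(w,t)$-accurate has*
$$t\ \ge\ \frac{N^{1/2-3/(2d)}}{\epsilon\,(\log N)^{Cw}}.$$

**Corollary 1 (Optimal error).** *Fix $d\ge1$, $k\ge2$ and $w\ge1$. For large $N$ and every $0\le\delta\le1/n$, the least $t$ achievable by $(w,t)$-accurate $(\epsilon,\delta)$-DP explanations is $\tilde\Theta(\epsilon^{-1}N^\gamma)$. The same holds for $(\epsilon,\delta)$-DP additive $t$-coresets.*

*Proof.* An additive coreset yields explanations, so it only remains to prove $t\gtrsim1/\epsilon$ for explanations when $d\le3$. Take $k+9$ sites at mutual distances $\gtrsim1$. Put $\lfloor1/\epsilon\rfloor$ agents on one of the first ten, and spread the others evenly over the last $k-1$. Among the first ten sites, the occupied one has $\Delta_X=0$ and the others have $\Delta_X\gtrsim1/\epsilon$. If $t\le c/\epsilon$, the smallest reply identifies the occupied site with probability at least $2/3$. This contradicts group privacy, since $10e^{-1}(2/3-o(1))>1$. ∎

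A reply that is accurate within a factor $w$ is precise only when $\Delta_X(z)$ is small. To prove Theorem 3 we therefore need many requests that are almost optimal at once. First we find a population with a $d$-dimensional family of exactly optimal solutions. Next we hide a secret in a small part of it. We then show how the remaining agents can shift the explanations by prescribed amounts. An attacker uses this to subtract what has already been learned and to ask again, until the multiplicative error is gone.

**Normalization.** It suffices to prove the theorem for $k=2$, $\epsilon=1$ and $\delta\le3/n$, with points and requests in a ball of constant radius $R$.

To see this, take such an instance with $n'=\lfloor n/((k-1)b)\rfloor\asymp N$ points, where $b=\lfloor1/\epsilon\rfloor$. Add $k-2$ sites with $n'$ points each, at distance at least $10R$ from the origin and from each other. Optimal solutions, with or without a requested center, cost at most $n'(2R)^p$. Hence they have a center within $2R$ of each new site, and another within $2R$ of some original point. The former centers serve no original point, so all explanations are unchanged.

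Now repeat every point $b$ times, pad with $O(b)$ copies of the origin, and rescale into $\mathbb B$. By group privacy, the given mechanism yields a $(1,3/n')$-DP mechanism for the original instance. It is $(w,O(t/b+w))$-accurate, and the term $w$ is negligible against the bound we prove. From now on we write $n$ for $n'$ and assume that it is large.

**Parameters.** Put
$$\ell=\log n,\quad T=\lceil2w\log\ell\rceil,\quad q=e^{-6T},\quad\Lambda=e^{3T}\ell^{d+2}.$$
Both $\Lambda$ and $1/q$ are $\ell^{O(w)}=n^{o(1)}$. We use three lengths,
$$h=n^{-1/d},\qquad\lambda=\Lambda h,\qquad\eta=\ell\lambda,$$
and a multiple $r_0\asymp1/\ell$ of $\eta$. With $\tau=n^\gamma=h^{(3-d)/2}$, we use three cost scales,
$$D=\tau\Lambda^{(d-1)/2}/\ell,\qquad\sigma=\big(q\,r_0^{d-1}\eta^{3-d}\big)^{1/2},\qquad E=\tau\ell^2\Lambda^{(1-d)/2}.$$
Here $D$ is the size of the shifts the attacker can make, $\sigma$ is the size of the secret's effect, and $E$ is the rounding error. All three are $n^{\gamma\pm o(1)}$. Direct substitution gives
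$$E\asymp\sigma/\ell^2,\qquad\tau^2\ell/D=E,\qquad\sigma\ell+\tau\sqrt\ell\,\Lambda=o(D),\qquad D(h+\Lambda^{-d-1})\le E.\tag{1}$$

**The first step: a population with many optimal solutions.** We write an oriented hyperplane $\{u\cdot x=s\}$ as $H=(u,s)$ with $\|u\|=1$. The distance $|H-H'|$ is the Euclidean distance between these pairs. To each $H$ we attach a request $z(H)$ and a function
$$g_H(x)=W(x,H)\,(u\cdot x-s)_+ .$$
With $\langle s\rangle=\sqrt{1+s^2}$, the definitions are as follows.

| | $z(H)$ | $W(x,H)$ |
|---|---|---|
| $p=1$, $s\ge0$ | $2su$ | $4s/(\Vert x\Vert+\Vert x-2su\Vert)$ |
| $p=2$ | $(s+\langle s\rangle)u$ | $4\langle s\rangle$ |

For $p=1$ we have $g_H(x)=(\|x\|-\|x-z(H)\|)_+$. This is what $x$ saves when $z(H)$ is added to a center at the origin. For both objectives, $g_H(0)=0$ when $s\ge0$.

Lemmas 3–7 are proved in Appendix B.

**Lemma 3 (Flat population).** *There are a constant $R\ge28$ and a rotation-invariant probability measure $\mu$ with the following properties. It consists of an atom at the origin and a density on $\mathbb A=\{5\le\|x\|\le R\}$ that lies between two positive constants. For all $H=(u,s)$ with $s\ge0$,*
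$$\mu(g_H)\le\Gamma(s),$$
*with equality if $5\le s\le6$, and with a gap of at least $c$ if $s\notin[4,7]$. For $p=1$, the function $\Gamma$ is constant and $\mu(\mathbb A)\le1/(2R)$. For $p=2$, $\Gamma(s)=2\langle s\rangle(\langle s\rangle-s)$.*

Let $\mathcal H=\{H:4\le s\le7\}$ and $\mathcal P=\{H:5.25\le s\le5.75\}$. Let $u^*$ be the last coordinate vector. Choose a maximal $\lambda$-separated set $H_0,\dots,H_m$ in $\mathcal P$ with $H_0=(u^*,5.75)$. Extend it to a maximal $\lambda$-separated set $\mathcal N$ in $\mathcal H$. Then $|\mathcal N|\lesssim\lambda^{-d}=o(n)$. The requests will be $z(H_1),\dots,z(H_m)$.

**The second step: hiding a secret.** Let $\Omega$ be the axis-parallel cube of side $r_0$ centered at $x^*=5.5u^*$. Cut it into $M=(r_0/\eta)^d$ cells of side $\eta$, with centers $x_i$. For each cell, draw $v_i$ uniformly from $[-\eta/2,\eta/2]^d$, independently. Call cell $i$ *good* if every coordinate of $v_i$ has absolute value in $[\eta/8,3\eta/8]$.

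The secret is a set $I$ that contains each good cell independently with probability $q$. The private dataset $P_I$ has two agents in each cell. They are at $x_i\pm v_i$, except that the sign of the first coordinate of $v_i$ is reversed when $i\in I$. The mean $\bar P$ of $P_I$ is the constant density $2\eta^{-d}=o(n)$ on $\Omega$. Define
$$y_j=(P_I-P_\emptyset)(g_{H_j}).$$
Since $g_{H_0}$ vanishes on $\Omega$, we have $y_0=0$.

**Lemma 4 (Size of the signal).** *With probability $1-o(1)$, the following hold for all $H=(u,s)$ and $H'$ in $\mathcal H$ and for all $j$.*

*(a) Both $\rho=P_I-\bar P$ and $\rho=P_\emptyset-\bar P$ satisfy $|\rho(g_H)|\lesssim\tau\sqrt\ell$ and*
$$|\rho(g_H-g_{H'})|\lesssim\tau\sqrt\ell\,|H-H'|/h+1.\tag{2}$$

*(b) $2^{-d-1}qM\le|I|\le2qM$ and $|y_j|\le\sigma\ell$.*

*(c) If $|H-H_j|\le\lambda$, then $\big|(P_I-P_\emptyset)((u\cdot x-s)_+)-y_j/W(x^*,H_j)\big|\lesssim\sigma/\sqrt\ell$.*

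Fix vectors $v_i$ for which these conclusions hold with probability at least $1/2$ over $I$, and make them public. Call $I$ *typical* if the conclusions hold for it.

**Lemma 5 (The signal determines the secret).** *For any two sets $I,I'$ of good cells,*
$$\sup_{(u,s)\in\mathcal P}\big|(P_I-P_{I'})((u\cdot x-s)_+)\big|^2\ \gtrsim\ \sigma^2\,\frac{|I\triangle I'|}{qM}.$$

**The third step: prescribing the gaps.** The next lemma gives a perturbation of the population that favors one hyperplane and has almost no effect on distant ones.

**Lemma 6 (Ridges).** *For each $0\le j\le m$ there is a signed density $\psi_j$ with the following properties. It is supported in $\mathbb A$, within $O(h)$ of $H_j$. It annihilates affine functions, and it satisfies $|\psi_j|\lesssim h^{-2}$ and $\|\nabla\psi_j\|\lesssim h^{-3}$. Moreover, $\psi_j(g_{H_j})=1+O(h)$, and for $H\in\mathcal H$ with $\zeta=|H-H_j|$,*
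$$-\tfrac13\le\psi_j(g_H)\le1-c\min\{1,\zeta^2/h^2\}+O(h),\qquad|\psi_j(g_H)|\lesssim(h/\zeta)^{d+1}.$$

We must also replace a density by actual agents. Choosing one random point from each small cell causes errors of order $\tau$, which would drown the signal $\sigma$. The next lemma does much better on the hyperplanes of $\mathcal N$.

**Lemma 7 (Rounding).** *Let $\nu$ be a density on $\mathbb A$ with $\nu\asymp n$ everywhere. There is a multiset $V$ of $\lfloor\nu(\mathbb A)\rfloor$ points of $\mathbb A$ such that $\rho=V-\nu$ satisfies (2) on $\mathcal H$, and*
$$|\rho(g_H)|\lesssim E\ \text{ for all }H\in\mathcal N,\qquad\Big\|\int x\,d\rho\Big\|\lesssim E.$$
*Also $|\rho(f)|\lesssim nh$ for every $f$ that is $O(1)$-bounded and $O(1)$-Lipschitz.*

**Lemma 8 (Prescribed explanations).** *Given $b_1,\dots,b_m\in[-\sigma\ell,\sigma\ell]$, one can choose, without knowing $I$, multisets $V^+,V^-$ of $n-2M$ points each and a partition $\{1,\dots,m\}=J^+\cup J^-$ with the following property. If $I$ is typical and $y_j\le b_j$ for all $j$, then*
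$$\Delta_{P_I\cup V^\pm}(z(H_j))=b_j-y_j+O(E)\qquad\text{for all }j\in J^\pm.$$

*Proof.* Put $a_0=D$ and $a_j=D-b_j-(P_\emptyset-\bar P)(g_{H_j})$ for $j\ge1$. By (1) and Lemma 4(a), $a_j=(1+o(1))D$.

A point lies in the supports of $O(\lambda^{1-d})$ ridges. Hoeffding's inequality and a union bound over a polynomially fine grid therefore give signs $\theta_j$ such that
$$\Big\|\sum_{j\ge1}\theta_ja_j\psi_j\Big\|_\infty\lesssim Dh^{-2}\sqrt{\lambda^{1-d}\ell}=n/\sqrt\ell .$$
Let $J^\pm=\{j:\theta_j=\pm1\}$, and consider the densities
$$\nu^\pm=n\mu|_{\mathbb A}-\bar P+a_0\psi_0\pm\sum_{j\ge1}\theta_ja_j\psi_j .$$
They are $\asymp n$ on $\mathbb A$. Obtain $V^\pm$ by applying Lemma 7 and padding with copies of the origin.

Fix one of the two signs and let $X=P_I\cup V^\pm$. At most $n\mu(\mathbb A)$ points of $X$ lie off the origin, and $\|\sum_{x\in X}x\|\lesssim E$. Call $j$ *active* if $j\in J^\pm\cup\{0\}$. Put
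$$\Phi(H)=X(g_H)-n\Gamma(s),\qquad D_0=D,\qquad D_j=D-(b_j-y_j)\le D.$$
We claim that
$$\begin{aligned}\Phi(H_j)&=D_j+O(E)&&\text{for active }j,\\ \Phi(H)&\le D_j+O(E)&&\text{if }j\text{ is active and }|H-H_j|<\lambda/2,\\ \Phi(H)&\le D+O(E)&&\text{for all }H\text{ with }s\ge0.\end{aligned}\tag{3}$$

On $\mathbb A$, the measure $X-n\mu$ is the sum of the ridges and of $\rho=(V^\pm-\nu^\pm)+(P_I-\bar P)$. For $H\in\mathcal H$, at most one $H_j$ is closer to $H$ than $\lambda/2$. There are $O(2^{id})$ indices $j$ with $|H-H_j|\le2^i\lambda$. By the decay bound of Lemma 6, all the other ridges together contribute $O(D\Lambda^{-d-1})=O(E)$ to $\Phi(H)$.

For active $j$ we have $a_j+(P_I-\bar P)(g_{H_j})=D_j$. With Lemmas 3, 6 and 7, this gives the first line of (3). If $\zeta=|H-H_j|<\lambda/2$, the same lemmas and (2) give
$$\Phi(H)\le D_j+O(E)-cD\min\{1,\zeta^2/h^2\}+C\tau\sqrt\ell\,\zeta/h.$$
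For $\zeta\le h$, the last two terms sum to at most $O(\tau^2\ell/D)=O(E)$. For $h<\zeta<\lambda/2$, their sum is negative by (1). This proves the second line.

Now take any other $H\in\mathcal H$. Comparing it with a nearest member of $\mathcal N$ shows that $|\rho(g_H)|\lesssim E+\tau\sqrt\ell\,\Lambda=o(D)$. A nearby inactive ridge contributes at most $a_j/3$. Hence $\Phi(H)\le D/2$.

Finally, let $s\ge0$ and $H\notin\mathcal H$. The functions $g_H$ are uniformly bounded and Lipschitz on the ball of radius $R$, so the ridges and $\rho$ contribute $o(n)$. Lemma 3 then gives $\Phi(H)\le-cn+o(n)<0$. This proves (3).

It remains to show that $\Delta_X(z(H_j))=D-D_j+O(E)$ for active $j$. We do this separately for the two objectives.

### 5.1 The gaps for $k$-median

At most $n/(2R)$ points lie off the origin. In any pair of centers, moving the center nearer to the origin onto the origin therefore does not increase the cost. A pair that contains the origin costs at most $n/2$. A pair whose centers both have norm at least 1 costs more than that.

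It follows that some optimal pair contains the origin, and that the origin is an optimal partner for $z(H_j)$. The pair $\{0,z(H)\}$ costs
$$\sum_{x\in X}\|x\|-n\Gamma-\Phi(H).$$
By (3), $\Delta_X(z(H_j))=\sup_H\Phi(H)-\Phi(H_j)=D-D_j+O(E)$.

### 5.2 The gaps for $k$-means

Write two centers in the ball of radius $R$ as $z=v+(s+r)u$ and $z'=v+(s-r)u$, where $\|u\|=1$, $v\perp u$ and $r\ge0$. Then $|s|\le R$. Put $H=(u,s)$.

Extend $\Gamma$ and $\Phi$ to $s<0$ by the same formulas. We have $\Phi(u,s)-\Phi(-u,-s)=4\langle s\rangle\,u\cdot\sum_{x\in X}x=O(E)$. So the third line of (3) holds for all $|s|\le R$.

Since $\|x-z'\|^2-\|x-z\|^2=4r(u\cdot x-s)$,
$$\begin{aligned}\mathrm{cost}_X(z,z')&=\sum_{x\in X}\|x\|^2+n\|z'\|^2-\frac r{\langle s\rangle}\big(n\Gamma(s)+\Phi(H)\big)+O(E)\\&=K_X+n\|z-z(H)\|^2-\frac r{\langle s\rangle}\Phi(H)+O(E).\end{aligned}\tag{4}$$
Here $K_X=\sum_{x\in X}\|x\|^2-n$, and we used $\|z-z(H)\|^2=\|v\|^2+(r-\langle s\rangle)^2$.

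Suppose that $\Phi(H)\le\Phi_0$, where $0\le\Phi_0\le2D$. We have $r/\langle s\rangle\le1+\|z-z(H)\|$, and $D^2\le n$ because $\gamma<1/2$. So (4) implies
$$\mathrm{cost}_X(z,z')\ge K_X+\tfrac n2\|z-z(H)\|^2-\Phi_0-O(E).\tag{5}$$

For active $j$, take $H=H_j$, $v=0$ and $r=\langle s\rangle$ in (4). This gives a pair that contains $z(H_j)$ and costs $K_X-D_j+O(E)$. The case $j=0$, together with (3) and (5), shows that $OPT_X=K_X-D+O(E)$.

Now take an optimal pair with $z=z(H_j)$. By (5), its hyperplane satisfies $\|z(H_j)-z(H)\|^2\lesssim D/n=o(h^2)$. The map $H\mapsto z(H)$ is a diffeomorphism from $S^{d-1}\times\mathbb R$ onto $\mathbb R^d\setminus\{0\}$, so $|H-H_j|<\lambda/2$. The second line of (3) allows $\Phi_0=D_j+O(E)$ in (5). Hence $OPT_X(z(H_j))=K_X-D_j+O(E)$. This completes the proof of Lemma 8. ∎

### 5.3 The attack

*Proof of Theorem 3.* Suppose that $t\le\sigma/\ell$. We derive a contradiction. This suffices, because $\sigma/\ell=n^\gamma\ell^{-O(w)}$.

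Let $E'=O(E)$ bound the error in Lemma 8. The attacker starts with $b_j=\sigma\ell$ for $j\ge1$ and performs $T$ rounds. In each round, it builds $V^\pm$ and runs the mechanism on $P_I\cup V^+$ and on $P_I\cup V^-$. The requests are made by agents of $V^\pm$. For each $j\in J^\pm$, it takes the reply $e_j$ to $z(H_j)$ from the corresponding run and sets
$$b_j\leftarrow\min\{b_j,\ b_j-(e_j-t)/w+E'\}.$$
If some $b_j$ leaves $[-\sigma\ell,\sigma\ell]$, it stops and outputs the empty set.

With probability at least $\frac12(2/3)^{2T}\ge\frac12e^{-T}$, the secret is typical and all runs are accurate. Assume that this happens. If every gap $G_j=b_j-y_j$ is nonnegative before a round, then Lemma 8 gives
$$(G_j-E'-2t)/w\ \le\ (e_j-t)/w\ \le\ G_j+E'.$$
The new gap is therefore nonnegative and at most $(1-1/w)G_j+(2t+E')/w+E'$. In particular, the attacker does not stop early. After $T$ rounds, (1) gives
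$$0\le b_j-y_j\le2\sigma\ell e^{-T/w}+2t+2wE'\lesssim\sigma/\ell.$$

Put $b_0=0$. The attacker outputs any set $\hat I$ of at most $2qM$ good cells such that
$$\big|(P_{\hat I}-P_\emptyset)((u\cdot x-s)_+)-b_j/W(x^*,H_j)\big|\le C\sigma/\sqrt\ell$$
whenever $H=(u,s)\in\mathcal P$ and $|H-H_j|\le\lambda$. If there is no such set, it outputs the empty set.

By Lemma 4, the true secret qualifies. Every $H\in\mathcal P$ is within $\lambda$ of some $H_j$, so Lemma 5 gives $|I\triangle\hat I|\lesssim qM/\ell$. Since $|I|\gtrsim qM$, we conclude that
$$\mathbb E|I\cap\hat I|\gtrsim e^{-T}qM.\tag{6}$$

On the other hand, changing whether $i\in I$ moves two agents. Group privacy and composition over the $2T$ runs give, for every good cell $i$,
$$\Pr[i\in\hat I\mid i\in I]\le e^{4T}\Pr[i\in\hat I\mid i\notin I]+8T\delta\le2e^{4T}\Pr[i\in\hat I]+q.$$
Multiply by $q$, sum over $i$, and use $|\hat I|\le2qM$. This yields
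$$\mathbb E|I\cap\hat I|\le5e^{4T}q^2M=5e^{-2T}qM.$$
Since $T\to\infty$, this contradicts (6). ∎

## 6 Conclusions

Whether all agents can receive accurate private explanations depends on the dimension. For $d\le3$, explanations cost only logarithmic factors more than the clustering itself. For $d\ge4$, their optimal error grows as $n^{1/2-3/(2d)}$ at constant $\epsilon$, and no constant multiplicative slack lowers this exponent. As $d$ grows, the exponent approaches the $1/2$ obtained by adding independent Gaussian noise to the $n$ replies.

Three questions remain open. Our optimal mechanism is inefficient for $d\ge4$. We have not optimized the dependence on $k$ or the logarithmic factors. Finally, Theorem 3 does not cover multiplicative factors as large as $\log n$.

## A Additional proofs for AdditiveExplanation

**Proof of Lemma 1.** A uniformly random axis-parallel hyperplane through $[-1,1]^d$ crosses $U$ with probability $\gtrsim\operatorname{diam}U$. This proves the first claim.

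The functions $f_S$ and $\phi_U$ are $O(1)$-Lipschitz and agree at $x_U$, so $\omega_U\lesssim h$. It therefore suffices to show that $\sum_U\omega_U\lesssim h\kappa$. The $O(\kappa)$ sets crossed by a bisector of two centers contribute $O(h\kappa)$. On any other set, $f_S=\|x-c\|^p$ for the center $c$ that defines $\phi_U$.

If $p=2$, such a set has $\omega_U\le h\operatorname{diam}U$, and the first claim finishes the proof. If $p=1$, write $\|x-c\|=C\,\mathbb E_u|u\cdot(x-c)|$ for a uniformly random unit vector $u$. Then
$$\|x-c\|-\phi_U(x)=C\,\mathbb E_u\big[\,|u\cdot(x-c)|-\operatorname{sgn}(u\cdot(x_U-c))\;u\cdot(x-c)\,\big].$$
On $U$, the bracket is $O(h)$, and it vanishes unless the hyperplane $u\cdot(x-c)=0$ crosses $U$. Summing over $U$ and over the $k$ centers gives $O(h\kappa)$. ∎

**Proof of Lemma 2.** We use the following case of the partition theorem [17]. For $d\ge2$, any $s>d+2$ points in $\mathbb R^d$ can be split into classes of between $d+2$ and $2(d+2)$ points, so that every hyperplane crosses $O(s^{1-1/d})$ classes.

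By scaling, take $a=1$. If $m$ is bounded, then $v=0$ works, so let $m$ be large. We reduce the positive and negative parts of $\rho$ separately to at most $m/2$ atoms each.

Suppose a part has $s>m/2$ atoms. At least $s/2$ of them have weight at most $2/s$. Apply the partition theorem to these. By the first claim of Lemma 1, $\Omega(s)$ classes have diameter $O(s^{-1/d})$.

Each such class $U$ has an affine dependence. Move its weights along that dependence, in one of the two directions, until some weight becomes zero. Choose the direction independently for each class, with probabilities that make the expected change zero. This preserves the integrals of affine functions, so the integral of $f_S$ changes by $O(\omega_U/s)$.

By Lemma 1, Hoeffding's inequality and a union bound over an $s^{-2}$-net of $\mathbb B^k$, some outcome changes all costs by
$$O\Big(s^{-1}\sqrt{s^{-2/d}\,s^{1-1/d}\log s}\Big)=O\big(s^{\gamma-1}\sqrt{\log s}\big).$$
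The support has shrunk by a constant factor, and the total mass is unchanged. Repeating the step gives total error $O(m^{\gamma-1}\sqrt{\log m})$.

Finally, round the atoms to an $m^{-2}$-net and the weights to multiples of $m^{-3}$. This adds error $O(m^{-2})$ and leaves $e^{O(m\log m)}$ possibilities. ∎

## B Additional proofs for the lower bound

### B.1 The flat population

**Proof of Lemma 3.** We begin with a density $\mu^*$ of unbounded support that satisfies $\mu^*(g_H)=\Gamma(s)$ for all $s>0$.

* For $p=1$, take $\mu^*=\|x\|^{-d-1}$. The integral $\mu^*(g_H)$ is finite and is invariant under rotation and scaling of $z(H)$. It is therefore a positive constant $\Gamma$.
* For $p=2$, take the probability density proportional to $(1+\|x\|^2)^{-(d+2)/2}$. Its one-dimensional marginals have density $\frac12\langle s\rangle^{-3}$. Integrating twice gives $\mu^*((u\cdot x-s)_+)=(\langle s\rangle-s)/2$, as required.

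We now truncate $\mu^*$ and repair the loss. Until $R$ is fixed, constants do not depend on $R$.

For $r\ge s$, the integral $\int_{S^{d-1}}g_H(r\theta)\,d\theta$ has the form $rK(s/r)$, multiplied by $4\langle s\rangle$ when $p=2$. With $y=s/r$, the substitution $u\cdot\theta=y+(1-y)v$ gives
$$K(y)=C(1-y)^{\frac{d+1}2}\int_0^1A(y,v)\,v\,\big[(1-v)(1+y+(1-y)v)\big]^{\frac{d-3}2}dv.$$
Here $A=1$ for $p=2$, and $A=4y/(1+\|\theta-2yu\|)$ for $p=1$. Since $\|\theta-2yu\|\ge|1-2y|$, the integral is smooth on $[0,1]\setminus\{1/2\}$. It is positive at $y=1$. Also, $K(0)=0$ when $p=1$.

Let $\Theta(s)=\int_{\|x\|>R}g_H\,d\mu^*$. Up to the factor $4\langle s\rangle$, it equals $\int_R^\infty r^d\mu^*(r)K(s/r)\,dr$. Hence, for $R\ge28$, the function $\Theta$ and each of its derivatives are $O(1/R)$ on $[4,7]$.

Take a smooth cutoff $0\le\chi\le1$ that equals 1 for $s\le6$ and 0 for $s\ge6.5$. We seek a radial signed density $\omega$ on $\{4\le\|x\|\le7\}$ such that $\omega(g_H)=\chi(s)\Theta(s)$ for $4\le s\le7$. This is an Abel equation,
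$$\int_s^7\omega(r)(r-s)^\alpha\kappa(s,r)\,dr=F(s),\qquad\alpha=\tfrac{d+1}2,\quad F=\chi\Theta.$$
The kernel $\kappa$ is smooth because $s/r\ge4/7$, and it is positive on the diagonal.

If $\alpha$ is not an integer, apply the operator $F\mapsto\int_s^7F(s')(s'-s)^{-1/2}ds'$ to both sides. This operator is injective, because its square is a multiple of integration. It preserves the form of the equation and raises $\alpha$ by $1/2$. The right side remains smooth, vanishes near 7, and has derivatives $O(1/R)$.

For integer $\alpha$, differentiate $\alpha+1$ times and divide by $\pm\alpha!\,\kappa(s,s)$. The result is a Volterra equation of the second kind with a continuous kernel. Its Neumann series gives a continuous solution with $\|\omega\|_\infty\lesssim1/R$. Both sides of the Abel equation vanish at 7 together with their first $\alpha$ derivatives, so $\omega$ solves that equation too.

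For large $R$, the density $\mu^*+\omega$ is positive. Let $\mu$ be its restriction to $\mathbb A$. Since $g_H$ vanishes on $\{\|x\|\le s\}$, for $s\ge4$ we obtain
$$\mu(g_H)\le\Gamma(s)-(1-\chi(s))\Theta(s),$$
with equality when $s\ge5$.

For $0<s\le4$, the gap $\Gamma(s)-\mu(g_H)$ is at least $\int_{\|x\|<5}g_H\,d\mu^*-O(1/R)$. This integral is bounded below by a positive constant, by scaling when $p=1$ and by compactness when $p=2$. The case $s=0$ follows by continuity.

Now fix a large $R$. For $s\ge7$ the gap is $\Theta(s)$. It is positive and continuous, and it equals $\Gamma(s)\ge c$ for $s\ge R$. So it too is bounded below.

If $p=2$, then $\mu(\mathbb A)<1$ for large $R$. If $p=1$, scale $\mu$ and $\Gamma$ so that $\mu(\mathbb A)\le1/(2R)$. In both cases, put the remaining mass at the origin. ∎

### B.2 The secret

**Proof of Lemma 4.** The datasets $P_I$ and $P_\emptyset$ have the same distribution. Each signed measure in the lemma is a sum of independent, mean-zero contributions from the cells. Each contribution has total variation at most 4 and annihilates affine functions. Near $\Omega$, the weight $W$ is smooth and $\asymp1$.

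Given $H$, call a cell *near* if it lies within $C\eta$ of $H$. There are $O((r_0/\eta)^{d-1})$ near cells.

(a) A near cell contributes $O(\eta)$ to $\rho(g_H)$, and any other cell contributes $O(\eta^2)$. The squares of these bounds sum to $O(r_0^{d-1}\eta^{3-d})=O(\tau^2)$. For $g_H-g_{H'}$ with $\zeta=|H-H'|\le\eta$, the bounds are $O(\zeta)$ and $O(\zeta\eta)$. Their squares sum to $O(\zeta^2\eta^{1-d})=O(\zeta^2\tau^2/h^2)$. Apply Hoeffding's inequality on an $n^{-3}$-net of $\mathcal H$. Extend to all of $\mathcal H$ by Lipschitz continuity, and join distant hyperplanes by short steps.

(b) The size $|I|$ is binomial with mean $2^{-d}qM\to\infty$. A cell contributes to $P_I-P_\emptyset$ with probability at most $q$, so $y_j$ has variance $O(qr_0^{d-1}\eta^{3-d})=O(\sigma^2)$. Its terms are $O(1)$, and $\sigma$ is polynomially large. Bernstein's inequality and a union bound give the claim.

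(c) Consider the function $(u\cdot x-s)_+-g_{H_j}(x)/W(x^*,H_j)$. On near cells it is $O(\lambda+r_0\eta)=O(\eta/\ell)$. On the other cells it has bounded second derivatives. Its integral against $P_I-P_\emptyset$ therefore has variance $O(\sigma^2(\ell^{-2}+r_0\eta))=O(\sigma^2/\ell^2)$. Bernstein's inequality on a net gives the uniform bound $O(\sigma/\sqrt\ell)$. ∎

**Proof of Lemma 5.** The measure $\rho=P_I-P_{I'}$ has $4|I\triangle I'|$ atoms of weight $\pm1$, at mutual distances at least $\eta/4$. Put $F_u(s)=\rho((u\cdot x-s)_+)$. Since $\rho$ annihilates affine functions, $F_u(s)=0$ unless $|s-u\cdot x^*|\lesssim r_0$. For $u$ in the cap $\mathcal U=\{u:u\cdot x^*\ge5.4\}$, all such pairs $(u,s)$ lie in $\mathcal P$.

The second derivative of $F_u$ is the projection of $\rho$ onto $u$, so $|\hat F_u(y)|=|\hat\rho(yu)|/y^2$. Let $\mathcal C$ be the cone over $\mathcal U$. Plancherel's theorem gives
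$$r_0\sup_{\mathcal P}F_u(s)^2\gtrsim\int_{\mathcal U}\int F_u(s)^2\,ds\,du\gtrsim\int_{\mathcal C}|\hat\rho(\xi)|^2\|\xi\|^{-d-3}d\xi.$$

We bound the last integral by Ingham's method [15]. For a large constant $K$, the cone contains a ball of radius $K/\eta$ whose center $\xi_0$ has norm $O(K/\eta)$. Let $0\le\varphi\le1$ be a nonzero smooth function supported in the unit ball. Expanding the square over the atoms $x,x'$ of $\rho$ gives
$$\int|\hat\rho(\xi)|^2\varphi\Big(\frac{\eta(\xi-\xi_0)}K\Big)d\xi\ge\Big(\frac K\eta\Big)^d\sum_x\Big(\hat\varphi(0)-\sum_{x'\ne x}\Big|\hat\varphi\Big(\frac{K(x-x')}\eta\Big)\Big|\Big).$$
The atoms are separated and $\hat\varphi$ decays rapidly. For large $K$, the inner sum is therefore at most $\hat\varphi(0)/2$. Hence $\sup_{\mathcal P}F_u(s)^2\gtrsim\eta^3|I\triangle I'|/r_0$. Finally, $\eta^3/r_0=\sigma^2/(qM)$. ∎

### B.3 Ridges

**Proof of Lemma 6.** We need a smooth, compactly supported function $B$ on $\mathbb R$ such that
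$$B(0)=1,\qquad-\tfrac14\le B(v)\le1-\tfrac34\min\{1,v^2\},\qquad\int v^iB(v)\,dv=0\quad(0\le i\le d).$$
Start with $\exp(-v^2/(1-v^2))$ on $(-1,1)$, which is at most $1-v^2$. Cancel its moments by adding $A^{-1}B_1(v/A)$, where $B_1$ is smooth and supported in $[1,2]$. The required moments of $B_1$ stay bounded as $A$ grows, so $B_1$ can be kept bounded. For a large constant $A$, the added term is at most $1/4$ in absolute value.

Let $H_j=(u_j,s_j)$, and write $x=(s_j+y)u_j+x'$ with $x'\perp u_j$. Let $\chi\ge0$ be a fixed smooth function of $x'$ that is supported in $\|x'\|\le1$ and equals 1 on $\|x'\|\le1/2$. Define
$$\psi_j(x)=c_jh^{-2}B''(y/h)\chi(x').$$
Choose $c_j\asymp1$ so that $c_j\chi(x')W(s_ju_j+x',H_j)$ is the density of a random vector $\xi$.

The support and size bounds are immediate, and so is the annihilation of affine functions. The support lies in $\{5.2\le\|x\|\le6\}$, where $W$ is smooth for every $H\in\mathcal H$.

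For $H=(u,s)\in\mathcal H$, write
$$u\cdot x-s=(u\cdot u_j)y+\alpha\cdot x'-\alpha_0.$$
Here $\alpha$ is the projection of $u$ onto $u_j^\perp$, and $\alpha_0=s-s_j\,u\cdot u_j$. We have $\|\alpha\|+|\alpha_0|\asymp\zeta$. Indeed, if $u\cdot u_j\le0$ then $\alpha_0\ge4$, and otherwise $\|\alpha\|\asymp\|u-u_j\|$.

*Distant hyperplanes.* Let $\zeta\ge Ch$, and put $F(y)=\int\chi(x')g_H(x)\,dx'$. We claim that $|F^{(d+2)}(y)|\lesssim\zeta^{-d-1}$ for $|y|\le2Ah$.

If $\|\alpha\|\le|\alpha_0|/2$, then $H$ misses the region of integration, and $F$ has bounded derivatives. Otherwise $\|\alpha\|\gtrsim\zeta$. Translate $x'$ by $-y(u\cdot u_j)\alpha/\|\alpha\|^2$. This moves all dependence on $y$ into the smooth factor $\chi W$. Each derivative then costs a factor $O(1/\zeta)$, while the factor $(u\cdot x-s)_+$ is $O(\zeta)$ on the region of integration. This proves the claim.

The function $B''$ annihilates polynomials of degree at most $d+1$. Taylor's theorem therefore gives
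$$|\psi_j(g_H)|=c_jh^{-1}\Big|\int B''(v)F(hv)\,dv\Big|\lesssim(h/\zeta)^{d+1}.$$
For a large constant $C'$ and $\zeta\ge C'h$, this is at most $1/4$, and all the claimed inequalities hold.

*Nearby hyperplanes.* Let $\zeta\le C'h$. On the support, $|u\cdot x-s|\lesssim h$, and also $\|\psi_j\|_1\lesssim1/h$. Replacing $W(x,H)$ by $W(s_ju_j+x',H_j)$ and $u\cdot u_j$ by 1 therefore changes the integral by $O(h)$. Two integrations by parts in $y$ now give
$$\psi_j(g_H)=\mathbb E\,B\big((\alpha_0-\alpha\cdot\xi)/h\big)+O(h).$$
With probability $\gtrsim1$ we have $|\alpha_0-\alpha\cdot\xi|\ge|\alpha_0|+\|\alpha\|/4\gtrsim\zeta$. The claims follow from the bounds on $B$. ∎

### B.4 Rounding

**Proof of Lemma 7.** We use Banaszczyk's theorem [2]. It states that for any vectors of Euclidean norm at most 1, and any symmetric convex body $\mathcal K$ of standard Gaussian measure at least $1/2$, some signed sum of the vectors lies in $5\mathcal K$. Intersecting slabs gives the form we need: for any $n^{O(1)}$ test vectors $\varphi$, some signed sum has inner product $O(\|\varphi\|\sqrt\ell)$ with every one of them.

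We also need a regularity property of $g_H$. Work in a fixed cube that contains $\mathbb A$. Say that $x$ is *$r$-bad* for $H\in\mathcal H$ if it is within $Cr$ of $H$ or within $C\sqrt r$ of $z(H)$. The function $g_H(x)$ is Lipschitz in $(x,H)$. If $x$ is not $r$-bad for $H$, its second derivatives in $(x,H)$ are $O(r^{-1/2})$ throughout an $O(r)$-neighborhood. Volume bounds give two counts.

* For a fixed $H$, an $r$-separated set of points contains $O(r^{1-d})$ points that are $r$-bad.
* A fixed $x$ is $r$-bad for $O(r^{1-d})$ members of an $r$-separated subset of $\mathcal H$.

*Splitting into unit masses.* Take the Voronoi cells of a maximal $Ch$-separated subset of $\mathbb A$. For large $C$, their masses lie between 1 and $O(1)$. Process a spanning tree of their adjacency graph from the leaves upward. Each cell passes less than one unit of its own mass to its parent, so that its total becomes an integer. The root discards its excess. Divide each total into equal parts of mass one.

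This gives $\lfloor\nu(\mathbb A)\rfloor$ probability measures with supports of diameter $O(h)$. Any ball of radius $h$ meets $O(1)$ of these supports. We choose one point from each support, which already gives the last claim of the lemma.

*Repeated halving.* Approximate each part by $2^J$ equally weighted points of its support. For large $J$, this approximation and the discarded mass together change all the quantities in the lemma by $O(1)$.

Now halve $J$ times, as in [16]. When each part has $2^j$ points, pair the points within each part and keep one point from each pair, doubling its weight. The integral of a function $f$ changes by $2^{-j}Z(f)$, where
$$Z(f)=\sum_{\{x,\tilde x\}}\pm\big(f(x)-f(\tilde x)\big).$$
We will choose the signs so that two bounds hold.

(i) $|Z(f)|\lesssim E$ when $f$ is a coordinate function or $f=g_H$ with $H\in\mathcal N$.

(ii) $|Z(g_H-g_{H'})|\lesssim2^{j/2}\tau\sqrt\ell\,|H-H'|/h$ for all $H,H'$ in an $n^{-3}$-net of $\mathcal H$ with $|H-H'|\le h$.

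After multiplication by $2^{-j}$, both bounds are summable over $j$. The total change has variation $O(n)$. Lipschitz continuity and chains of short steps therefore extend the second bound to (2). So it suffices to achieve (i) and (ii).

*Choosing the signs.* Subdivide the fixed cube dyadically down to side length $\asymp\lambda$. Let $\nabla_Qg_H$ be the average of $\nabla g_H$ over a cube $Q$, and let $Q_x$ be the leaf that contains $x$. To the pair $\{x,\tilde x\}$, assign a vector with three blocks.

1. A unit coordinate reserved for this pair.
2. For every dyadic cube $Q$ that contains $x$, the vector $(x-\tilde x)/(h\sqrt\ell)$, placed in $d$ coordinates reserved for $Q$.
3. For every $H\in\mathcal N$, the entry $\lambda^{(d-1)/2}h^{-1}\big[g_H(x)-g_H(\tilde x)-\nabla_{Q_x}g_H\cdot(x-\tilde x)\big]$.

The second block has norm $O(1)$, because there are $O(\ell)$ levels. In the third block, the bracket is $O(h)$ for the $O(\lambda^{1-d})$ hyperplanes for which $x$ is $\lambda$-bad. It is $O(h\sqrt\lambda)$ for the $O(\lambda^{-d})$ others. So this block also has norm $O(1)$, and Banaszczyk's theorem applies.

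For $H\in\mathcal N$, define a test vector as follows. In the second block, give each cube $Q$ the entry $h\sqrt\ell\,(\nabla_Qg_H-\nabla_{Q'}g_H)$. Here $Q'$ is the parent of $Q$, and the second term is omitted at the root. In the third block, put $h\lambda^{(1-d)/2}$ at $H$. All other entries are zero. By telescoping, its inner product with the vector of a pair is exactly $g_H(x)-g_H(\tilde x)$.

At side length $r$, the gradient differences are $O(1)$ on $O(r^{1-d})$ cubes and $O(\sqrt r)$ on the others. Their squares sum to $O(r^{1-d})$. The test vector therefore has norm $O(h\sqrt\ell\,\lambda^{(1-d)/2})$, and we obtain
$$|Z(g_H)|\lesssim h\ell\lambda^{(1-d)/2}\le E.$$
A coordinate function is handled in the same way, using only the root cube. This proves (i).

For (ii), let $f=g_H-g_{H'}$ and $\zeta=|H-H'|\le h$. Use the test vector with entries $f(x)-f(\tilde x)$ in the first block and zeros elsewhere. These entries are $O(\zeta)$ for the $O(2^jh^{1-d})$ pairs in which $x$ is $h$-bad for $H$. They are $O(\zeta\sqrt h)$ for the $O(2^jh^{-d})$ other pairs. The norm of the test vector is thus $O(2^{j/2}\zeta h^{(1-d)/2})=O(2^{j/2}\zeta\tau/h)$, which gives (ii).

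There are $n^{O(1)}$ test vectors in all, so one choice of signs satisfies every requirement. ∎
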